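\documentclass{article}
\usepackage{a4wide}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\Box$\vspace{2mm}}

\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\relc}{\mathbf{C}}
\newcommand{\relf}{\mathbf{F}}
\newcommand{\relh}{\mathbf{H}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\sr}{\mathbb{S}}
\newcommand{\bool}{\mathsf{Bool}}
\newcommand{\csp}{\mathrm{CSP}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\orb}{\mathrm{orb}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tup}[1]{\overline{#1}}

\begin{document}

\title{Finitary Peek Consistency over Ramsey Structures}
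\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Peek arc consistency and its relatives lose much of their strength over
infinite domains, because an infinite set of values can pass a local test
that all of its finite subsets fail. We study the variants in which the sets
of values have to be finite. Although the size of these sets is not bounded,
we show that the resulting tests can be decided in polynomial time for every
fixed reduct of an $\omega$-categorical Ramsey structure. Together with a
recent finite-domain theorem of Zhuk, this gives a general tractability
criterion: if the polymorphisms of such a reduct satisfy the height-one
identities of some finite algebra with a weak near-unanimity term, then its
constraint satisfaction problem is in P. If the language is also a reduct of
a finitely bounded homogeneous structure, the identities are needed only
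modulo the automorphisms of that structure. For reducts of
$\omega$-categorical Ramsey structures we also obtain a dichotomy for list
problems, and tractability from slice-semilattice polymorphisms.
\end{quote}
\end{abstract}

\section{Introduction}

\paragraph{Background.}
The constraint satisfaction problem $\csp(\relb)$ asks whether a given finite
structure has a homomorphism to the constraint language $\relb$. For finite
$\relb$, its complexity is determined by the height-one identities that the
polymorphisms of $\relb$ satisfy~\cite{BOP}. The problem is in P if there is
a weak near-unanimity polymorphism, and NP-complete
otherwise~\cite{Bulatov,ZhukJACM}. Temporal and spatial reasoning call for
infinite languages, which are usually $\omega$-categorical. The algebraic
theory of hardness extends to these~\cite{Book}, but there are few theorems
that turn identities into algorithms.

Quasi near-unanimity polymorphisms give an algorithm~\cite{BD}, and so do
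quasi J\'onsson chains over certain homogeneous structures~\cite{NPW}.
Bodirsky and Mottet~\cite{BM} reduce to a finite domain when the
polymorphisms are \emph{canonical}, which means that they act on orbits of
tuples. This excludes an operation as simple as the minimum on $\rats$.
Bodirsky, Macpherson and Thapper~\cite{BMT} handle semilattice polymorphisms
when the number of orbits of $n$-element sets is sub-exponential. Their
method, \emph{sampling}, runs a finite-domain algorithm on a sufficiently
large finite substructure, and it has since been combined with stronger
algorithms~\cite{Mottet,BG}. It requires samples that can be constructed in
polynomial time.

The \emph{peek arc consistency} of Bodirsky and Chen~\cite{BC} needs no
samples. It fixes the value of one variable and runs arc consistency directly
on the infinite language. The sets of values that it computes may be
infinite, and this has a price. A directed cycle is arc consistent over
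$(\rats,<)$, although it is arc consistent over no finite set of rationals.
The tractability theorem of~\cite{BC} for slice-semilattice operations is
confined to finite languages, since its proof combines all the values of a
set by a binary operation. Nor is it enough to inspect more variables at a
time: the relation $x>y \vee x>z$ on $\rats$ is preserved by the minimum, yet
no Datalog program solves its CSP~\cite{BK}.

\paragraph{Finitary peek consistency.}
We keep the peeks, and require every set of values to be finite. The values
used to justify a peek must themselves survive their peeks. After a peek we
test either arc consistency or a system of integer equations. In effect, we
ask whether a finite-domain algorithm accepts the instance over \emph{some}
finite substructure of $\relb$, however large.

Our results concern \emph{Ramsey reducts}, that is, first-order reducts with
finite signature of $\omega$-categorical Ramsey structures. These include all
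finite structures and the reducts of $(\rats,<)$, of the random graph, of the
generic partial order and of the atomless Boolean algebra~\cite{Book}. For
every fixed Ramsey reduct $\relb$ we prove the following.
\begin{enumerate}
\item The finitary peek conditions can be decided in polynomial time
(Theorem~\ref{thm:peek}).
\item Let $\cC$ be a clone on a finite set that contains a weak
near-unanimity operation. If the polymorphisms of $\relb$ satisfy every
finite system of height-one identities that $\cC$ satisfies, then
$\csp(\relb)$ is in P (Theorem~\ref{thm:main}). In other words, the
identities of any language on the tractable side of the finite-domain
dichotomy guarantee tractability for all Ramsey reducts.
\item If $\relb$ is also a reduct of a finitely bounded homogeneous structure
$\relh$, it suffices that these identities hold modulo the automorphisms of
$\relh$ (Theorem~\ref{thm:pseudo}). The polymorphisms need not be canonical.
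\item A slice-semilattice polymorphism puts $\csp(\relb)$ in P
(Theorem~\ref{thm:slice}).
\item Either every expansion of $\relb$ by finitely many finite unary
relations has its CSP in P, or one of them has an NP-hard CSP
(Theorem~\ref{thm:lists}).
\end{enumerate}
We make no assumption on orbit growth or on samples. The degrees of the
polynomials depend on $\relb$. Results 2, 3 and 5 use a recent preprint of
Zhuk~\cite{Zhuk} on finite domains; results 1 and 4 do not.

The main idea is as follows. On a finite substructure, a consistency
algorithm deletes values one after the other. The Ramsey property turns these
deletion sequences into a single invariant linear order, in which every
justification of a deleted value has to use a smaller deleted value. An
infinite descent in such an order can be detected by a finite automaton that
reads orbits of pairs. The test thus becomes a parity game with a fixed
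number of priorities.

Several ingredients are borrowed. Klin, Kopczy\'nski, Ochremiak and
Toru\'nczyk~\cite{KKOT} used the Ramsey property to make solutions of
infinite instances invariant. Lemma~\ref{lem:int} is an instance of the
duality method of Evans~\cite{Evans}; see also~\cite{GHL} on orbit-finite
linear systems. Colcombet, Doumane and Kuperberg~\cite{CDK} obtain parity
conditions from finite algebras in a related setting, and their work
suggested the use of automata here.

We do not settle the Bodirsky--Pinsker conjecture (see~\cite{Book}), which
asks for tractability from a single identity modulo unary maps. Also, not
every homogeneous structure with finite signature is a Ramsey
reduct~\cite{BHK}.

\section{Preliminaries}

\paragraph{Structures.}
Constraint languages are finite or countable structures with a finite
relational signature. Instances are finite and non-empty, and substructures
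are induced. The universe of $\rela$ is $A$. A \emph{scope} of $\rela$ is the
set of entries of a tuple in one of its relations. A \emph{partial
homomorphism} is a homomorphism $s$ from a substructure of $\rela$ to
$\relb$, and $\dom(s)$ is its domain. We write FP for fixed-point logic.

\paragraph{Identities.}
A \emph{polymorphism} of $\relb$ is a homomorphism $\relb^n \to \relb$. A
\emph{clone} is a set of operations on a set that contains the projections
and is closed under composition. We allow the arguments of an operation to be
indexed by any non-empty finite set. A \emph{minor condition} is a finite
system of identities
\[ g(x) \approx f(x \circ \rho), \]
where $f$ and $g$ are function symbols with index sets $I$ and $J$, the map
$\rho$ goes from $I$ to $J$, and $x = (x_j)_{j \in J}$. This is the usual
normal form for finite systems of height-one identities. A set of functions
\emph{satisfies} the condition if the symbols can be interpreted in it so
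that all identities hold.

A \emph{weak near-unanimity (WNU)} operation has arity at least two and
satisfies
\[ w(y,x,\ldots,x) = w(x,y,x,\ldots,x) = \cdots = w(x,\ldots,x,y). \]
A clone on a finite set has \emph{bounded width} if it contains WNU
operations $w_3,w_4$ of arities three and four with
$w_3(y,x,x)=w_4(y,x,x,x)$. An operation is \emph{conservative} if it always
returns one of its arguments.

\paragraph{Ramsey reducts.}
A \emph{Ramsey group} on $B$ is a closed permutation group $G$ that has
finitely many orbits on each $B^n$ and is \emph{extremely amenable}: every
continuous action of $G$ on a non-empty compact Hausdorff space has a fixed
point. We call $\relb$ a \emph{Ramsey reduct} if its automorphism group
contains a Ramsey group. By the theorem of Kechris, Pestov and
Todorcevic~\cite{KPT}, this is the notion used in the introduction.

We need two facts. First, the stabilizer $G_b$ of a finite tuple $b$ in a
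Ramsey group $G$ is again a Ramsey group, because open subgroups inherit
extreme amenability~\cite{BPT}. Second, if $G$ acts on a set $I$ with open
stabilizers and $Y$ is a compact Hausdorff space, then $G$ acts continuously
on $Y^I$. Hence every non-empty closed invariant subset of $Y^I$ contains a
fixed point.

For fixed $G$ and $n$, the orbits on $B^n$ and their projections form a
finite table. Finitely many such tables are built into each of our
algorithms.

\section{Self-Supporting Sets}

This section contains the algorithm on which the rest of the paper relies.
Fix a Ramsey group $G$ on $B$ and a number $m \geq 1$. Let $X$ be a finite
set and let $P = X \times B^m$, where $G$ acts on the second factor.

\begin{definition}
A \emph{support relation} is a $G$-invariant relation $S \vdash p$ between
finite sets $S \subseteq P$ and points $p \in P$ that is preserved when $S$
is enlarged. For infinite $T$, we write $T \vdash p$ if $S \vdash p$ for some
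finite $S \subseteq T$. A set $S$ is \emph{self-supporting} if it is finite
and $S \vdash p$ for all $p \in S$. The \emph{kernel} $K$ is the union of all
self-supporting sets.
\end{definition}

The kernel is $G$-invariant. A finite union of self-supporting sets is
self-supporting, so every finite subset of $K$ lies in a self-supporting set.

Choose a representative of every orbit on $B^m$. Let $\Sigma$ be the set of
orbits $\orb(b,c)$ on $B^m \times B^m$, and let
$\Sigma_b = \{\orb(b,c) \mid c \in B^m\}$. For $p=(x,b)$ and
$Q \subseteq X \times \Sigma_b$, put
\[ Q[p] = \{ (y,c) \in P \mid (y,\orb(b,c)) \in Q \}. \]
The sets $Q[p]$ are exactly the $G_b$-invariant subsets of $P$. A
\emph{query} asks whether $Q[p] \vdash p$. The answer depends only on $Q$ and
the orbit of $p$, so we may take $b$ to be a representative.

\begin{theorem}\label{thm:kernel}
For fixed $G$ and $m$, there is an algorithm that lists the orbits of the
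kernel, given $X$ and an oracle for queries. Apart from the oracle, it uses
polynomial time and linear space in $|X|$.
\end{theorem}

We begin with the order that witnesses the absence of self-supporting sets.

\begin{lemma}\label{lem:order}
There is a $G$-invariant strict linear order $\prec$ on $N = P \setminus K$
such that every $p \in N$ satisfies
$K \cup \{ q \in N \mid q \succeq p \} \nvdash p$.
\end{lemma}

\begin{pf}
Every non-empty finite $E \subseteq N$ has an element $p$ with
$K \cup E \nvdash p$. Otherwise, finitely many points of $K$ together with
$E$ would support all of $E$. These points lie in a self-supporting set $S$.
Then $E \cup S$ is self-supporting, which contradicts $E \subseteq N$.

Remove such elements from $E$ one at a time, and order $E$ by the time of
removal. This order satisfies
\[ K \cup \{ q \in E \mid q \succeq p \} \nvdash p
   \qquad \text{for all } p \in E. \]
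Let $O_E$ be the set of linear orders on $N$ whose restriction to $E$ has
this property. It is a non-empty closed subset of $\{0,1\}^{N \times N}$. We
have $O_{E'} \subseteq O_E$ for $E \subseteq E'$, and $gO_E = O_{gE}$ for
$g \in G$. By compactness, the intersection of all $O_E$ is non-empty. It is
closed and invariant, so it contains a fixed point $\prec$.

If a finite set $S \subseteq K \cup \{q \in N \mid q \succeq p\}$ supported
$p$, then $\prec$ would not belong to $O_E$ for
$E = (S \setminus K) \cup \{p\}$.
\end{pf}

Call a word $o_1 o_2 \ldots \in \Sigma^\omega$ \emph{recurrent} if there is
an infinite set $I \subseteq \mathbb{N}$ such that, for all $i<j$ in $I$, the
relational product $o_{i+1} \circ \cdots \circ o_j$ contains a pair of the
form $(c,c)$. The $G$-invariant binary relations on $B^m$ form a finite
monoid. The finite words whose product contains such a pair therefore form a
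regular language, and recurrence is definable in monadic second-order logic.

It follows that the recurrent words are accepted by a deterministic parity
automaton~\cite{Thomas}. Fix one, with initial state $\theta_0$, transition
function $\delta$ and priorities $\Omega(\theta) \in \{1,\ldots,d\}$. It
accepts when the highest priority that occurs infinitely often is even. The
automaton depends only on $G$ and $m$.

We now define a game between Duplicator and Spoiler. A position is a triple
$(x,b,\theta)$, where $x \in X$, the tuple $b$ is a representative, and
$\theta$ is a state. The set $\Pi$ of positions has size $O(|X|)$. A round
that starts in $(x,b,\theta)$ has priority $\Omega(\theta)$ and consists of
two moves.
\begin{itemize}
\item Duplicator chooses $Q \subseteq X \times \Sigma_b$ with
$Q[(x,b)] \vdash (x,b)$.
\item Spoiler chooses $(y,o) \in Q$. The next position is
$(y,c,\delta(\theta,o))$, where $c$ represents the orbit of the second
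entries of the pairs in $o$.
\end{itemize}
A player who cannot move loses. Duplicator wins an infinite play if the
highest priority that occurs infinitely often is even.

For $Z_1,\ldots,Z_d \subseteq \Pi$, let $W_0(Z_1,\ldots,Z_d)$ be the set of
positions $(x,b,\theta)$ from which Duplicator can force the next position
into $Z_{\Omega(\theta)}$. Membership takes one query, in which $Q$ consists
of all choices of Spoiler that lead into $Z_{\Omega(\theta)}$. For
$1 \leq j \leq d$, consider the monotone map
\[ Z \mapsto W_{j-1}(Z,Z_{j+1},\ldots,Z_d). \]
Let $W_j(Z_{j+1},\ldots,Z_d)$ be its least fixed point if $j$ is odd, and its
greatest fixed point if $j$ is even. The next lemma is the standard
fixed-point description of parity games~\cite{EJ}.

\begin{lemma}\label{lem:game}
Duplicator has a winning strategy from every position in $W_d$, and Spoiler
has one from every other position.
\end{lemma}

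\begin{pf}
Let $\Gamma_j(Z_{j+1},\ldots,Z_d)$ be the variant of the game that stops
after the first round of some priority $i>j$. In that case, Duplicator wins
exactly if the position reached lies in $Z_i$. We show by induction that she
wins this game from $W_j(Z_{j+1},\ldots,Z_d)$, and that Spoiler wins it from
all other positions. For $j=0$ this is the definition.

Let $j$ be odd, and let $\emptyset = Z^0 \subseteq Z^1 \subseteq \cdots$ be
the stages of the least fixed point $Z$. From $Z^{n+1}$, Duplicator follows
her strategy for $\Gamma_{j-1}(Z^n,Z_{j+1},\ldots,Z_d)$. After a round of
priority $j$ she is in $Z^n$ and starts again. This happens finitely often,
so she wins.

Outside $Z$, Spoiler follows his strategy for
$\Gamma_{j-1}(Z,Z_{j+1},\ldots,Z_d)$. After a round of priority $j$ he is
still outside $Z$ and starts again. If this happens finitely often, he wins
by induction. Otherwise the odd number $j$ is the highest recurring priority,
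and he wins as well.

For even $j$, exchange the players and use the decreasing stages of the
greatest fixed point.
\end{pf}

\begin{pf} (Theorem~\ref{thm:kernel})
Nested iteration computes $W_d$ with at most $(|\Pi|+1)^d$ evaluations of
$W_0$, and stores $O(d)$ subsets of $\Pi$ at a time. Let $p_0=(x_0,b_0)$,
where $b_0$ is a representative. We show that $p_0 \in K$ if and only if
$(x_0,b_0,\theta_0) \in W_d$. In both directions, a player keeps a point
$p_i = (x_i,b_i)$ in the orbit named by the current position.

$(\Rightarrow)$: Let $S$ be a self-supporting set containing $p_0$. At
$p_i \in S$, Duplicator plays
\[ Q = \{ (y,\orb(b_i,c)) \mid (y,c) \in S \}. \]
This is legal because $Q[p_i] \supseteq S$. When Spoiler answers $(y,o)$, she
picks $p_{i+1} = (y,c) \in S$ with $\orb(b_i,c)=o$. She can always move. In
an infinite play some point of $S$ occurs infinitely often, and the times at
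which it occurs show that the word of orbits is recurrent. So Duplicator
wins.

$(\Leftarrow)$: Suppose that $p_0 \notin K$, and take $\prec$ from
Lemma~\ref{lem:order}. Let Duplicator play $Q$ at $p_i \notin K$. Since
$Q[p_i] \vdash p_i$, the set $Q[p_i]$ contains a point $p_{i+1} \notin K$
with $p_{i+1} \prec p_i$. Spoiler answers $(x_{i+1},o_{i+1})$, where
$o_{i+1} = \orb(b_i,b_{i+1})$. He can always move.

Suppose that an infinite play produces a recurrent word. Since $X$ is finite,
there are $i<j$ with $x_i=x_j$, and tuples $c_i,\ldots,c_j$ with $c_i=c_j$,
such that $(c_{n-1},c_n) \in o_n$ for $i<n\leq j$. For each such $n$, an
element of $G$ maps $(b_{n-1},b_n)$ to $(c_{n-1},c_n)$. Invariance of $\prec$
gives $(x_n,c_n) \prec (x_{n-1},c_{n-1})$. Hence
$(x_j,c_j) \prec (x_i,c_i)$, although these two points are equal. So the word
is not recurrent, and Spoiler wins.
\end{pf}

\section{Finitary Peek Consistency}

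Let $\rela$ be an instance of $\csp(\relb)$, and let $\cX$ be a family of
non-empty subsets of $A$, each with at most $m$ elements. We use two
families. The family $\cX_m$ contains all such subsets. The family
$\cX_\rela$ contains the singletons and the scopes; here $m$ is the maximal
arity of the signature. Let $\Hom(\cX)$ be the set of partial homomorphisms
whose domain is in $\cX$. Let $\sr$ be either the ring $\ints$ or the
semiring $\bool = \{0,1\}$, in which $1+1=1$.

\begin{definition}
An \emph{$\sr$-weighting} is a map $w \colon \Hom(\cX) \to \sr$ with finite
support such that
\[ \sum_{\dom(s)=U} w(s) = 1
   \qquad\text{and}\qquad
   \sum_{\dom(s)=U,\ s \supseteq t} w(s) = w(t) \]
for all $U \in \cX$ and all $t \in \Hom(\cX)$ with $\dom(t) \subseteq U$. It
\emph{peeks at} $s$ if it vanishes on all other partial homomorphisms with
the same domain as $s$.
\end{definition}

\begin{definition}
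A finite set $S \subseteq \Hom(\cX)$ is \emph{$\sr$-closed} if for every
$s \in S$ there is an $\sr$-weighting with support in $S$ that peeks at $s$.
The instance has the \emph{$(\sr,\cX)$-peek condition} if there is a
non-empty $\sr$-closed set.
\end{definition}

Every satisfiable instance has these conditions, since the restrictions of a
solution form a closed set. For a non-empty closed set $S$, let $S_U$ be the
set of its members with domain $U$. Then
\begin{equation}\label{eq:proj}
S_U \neq \emptyset \quad\text{and}\quad
S_V = \{ s|_V \mid s \in S_U \}
\qquad \text{for all } V \subseteq U \text{ in } \cX.
\end{equation}
Indeed, a weighting is non-zero somewhere on each domain. If it peeks at $s$,
it gives weight $1$ to $s$ and to its restrictions, and non-zero weight to
some extension of $s$ to each larger domain.

A $\bool$-weighting for $\cX_\rela$ assigns arc consistent finite sets of
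values to the variables. Thus the $(\bool,\cX_\rela)$-peek condition is an
iterated form of peek arc consistency with finite sets.\footnote{The single
round of~\cite{BC} can miss simple contradictions. The unsatisfiable set
constraints $x\,||\,x$, $y\,||\,y$, $x \neq y$ pass it: give the peeked
variable the value $\emptyset$, and allow two disjoint non-empty sets for the
other. So the theorem on set constraints in the arXiv version of~\cite{BC}
does not hold as stated. We do not use it.} The $(\ints,\cX_m)$-peek
condition says that cohomological $m$-consistency~\cite{OC} accepts $\rela$
over some finite substructure of $\relb$.

\begin{theorem}\label{thm:peek}
Let $\relb$ be a Ramsey reduct, and let $\cX$ be $\cX_\rela$, or $\cX_m$ for
a fixed $m$. Then the $(\sr,\cX)$-peek condition can be decided in polynomial
time. For $\sr=\bool$ it is definable in FP. For $\sr=\bool$ and
$\cX = \cX_\rela$, the algorithm uses linear space.
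\end{theorem}

Fix a Ramsey group $G$ of automorphisms of $\relb$. It acts on $\Hom(\cX)$ by
composition. Let $X$ be the set of tuples in $A^m$ whose entries form a set
in $\cX$. A \emph{code} of $s$ is a pair
$(\tup a, s(\tup a)) \in X \times B^m$ in which $\tup a$ lists $\dom(s)$.

Theorem~\ref{thm:kernel} applies to support relations on $\Hom(\cX)$ through
these codes. A code is supported by a set if the coded map is supported by
the maps coded in that set, and a pair that is not a code is never supported.
Each map has boundedly many codes, so the two kernels correspond. In the next
two lemmas, $T \subseteq \Hom(\cX)$ is a $G$-invariant set that is given by
its orbits.

\begin{lemma}\label{lem:bool}
The existence of a $\bool$-weighting with support in $T$ can be decided in
polynomial time, with space linear in $|\cX|$ and the size of $\rela$.
\end{lemma}

\begin{pf}
Put $S \vdash s$ if $s \in T$, the set $S$ contains $s|_V$ for every
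$V \subseteq \dom(s)$ in $\cX$, and $S$ contains an extension of $s$ to every
$U \supseteq \dom(s)$ in $\cX$. The supports of the required weightings are
exactly the self-supporting sets that have a member with each domain in
$\cX$. Such a set exists if and only if the kernel has a member with each
domain.

It remains to answer the queries of Theorem~\ref{thm:kernel}. Whether the map
coded by $(\tup a,b)$ extends the map coded by $(\tup a',c)$ depends only on
$\orb(b,c)$ and on the equalities between the entries of $\tup a$ and
$\tup a'$. So a query is answered by scanning $Q$ and consulting a fixed
table.
\end{pf}

\begin{lemma}\label{lem:int}
The existence of a $\ints$-weighting with support in $T$ can be decided in
polynomial time.
\end{lemma}

\begin{pf}
Write $\ints^{(I)}$ for the free abelian group with basis $(e_i)_{i \in I}$.
The equations that define a weighting are indexed by
\[ I = \cX \ \sqcup\
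 \{ (U,t) \mid U \in \cX,\ t \in \Hom(\cX),\ \dom(t) \subsetneq U \}. \]
Define a homomorphism $M \colon \ints^{(T)} \to \ints^{(I)}$ as follows. For
$s \in T$ with domain $V$, let
\[ M e_s = e_V + \sum_{U \in \cX,\ U \supsetneq V} e_{(U,s)}
               - \sum_{W \in \cX,\ W \subsetneq V} e_{(V,s|_W)}. \]
The required weightings are the solutions of $Mw = r$, where
$r = \sum_{U \in \cX} e_U$. The map $M$ commutes with $G$, and $r$ is fixed
by $G$.

Replacing each basis element by its orbit gives a homomorphism
$\tup M \colon \ints^{(T/G)} \to \ints^{(I/G)}$ and a vector $\tup r$. We
claim that $r$ is in the image of $M$ if and only if $\tup r$ is in the image
of $\tup M$. The forward implication follows by summing a solution over
orbits.

Suppose that $r$ is not in the image of $M$. Homomorphisms to
$\mathbb{R}/\ints$ separate the elements of any abelian group. So there is a
homomorphism $\chi \colon \ints^{(I)} \to \mathbb{R}/\ints$ with
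$\chi \circ M = 0$ and $\chi(r) = \gamma \neq 0$. For this fixed $\gamma$,
all such $\chi$ form a non-empty closed invariant subset of
$(\mathbb{R}/\ints)^I$. A fixed point is constant on the orbits of $I$, and
therefore factors through $\ints^{(I/G)}$. There it vanishes on the image of
$\tup M$ but not on $\tup r$. This proves the claim.

The system $\tup M\,\tup w = \tup r$ has polynomial size and can be read off
from representatives of the orbits. Linear equations over $\ints$ can be
solved in polynomial time~\cite{KB}.
\end{pf}

\begin{pf} (Theorem~\ref{thm:peek})
Put $S \vdash s$ if some $\sr$-weighting with support in $S$ peeks at $s$.
This is a support relation, and its self-supporting sets are the $\sr$-closed
sets. We have to decide whether its kernel is non-empty, and we use
Theorem~\ref{thm:kernel}.

A query specifies a map $s$, with a code $(\tup a,b)$, and a $G_b$-invariant
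subset of $\Hom(\cX)$. Delete from this subset all maps other than $s$ that
have domain $\dom(s)$. The resulting set $T$ is still $G_b$-invariant, and
the query asks for a weighting with support in $T$. This is decided by
Lemma~\ref{lem:bool} or Lemma~\ref{lem:int}, applied to the Ramsey group
$G_b$. Only finitely many groups occur, since $b$ is a representative. The
space bound holds because $\cX_\rela$ has linear size.

For $\sr=\bool$, both the outer and the inner algorithm compute a fixed
nesting of fixed points of monotone operators. A set of positions is a
fixed-length list of $m$-ary relations on $A$. The set $X$, the orbits of
codes, and the answers to the inner queries are first-order definable from
$\rela$ and these relations, with $\tup a$ as a parameter. Hence the
condition is definable in FP.
\end{pf}

\section{Algebraic Criterion}

We now derive tractability from identities.

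\begin{theorem}\label{thm:main}
Let $\cC$ be a clone on a finite set that contains a WNU operation. Let
$\relb$ be a Ramsey reduct whose polymorphisms satisfy every minor condition
that $\cC$ satisfies. Then $\csp(\relb)$ is in P. If $\cC$ has bounded width,
then $\csp(\relb)$ is definable in FP, and is solved by a polynomial-time
algorithm with linear space.
\end{theorem}

The assumption on $\cC$ cannot be weakened unless $\mathrm{P}=\mathrm{NP}$.
If $\cC$ has no WNU operation, then its minor conditions are satisfied by
projections~\cite{MM,BOP}, and hence by the polymorphisms of every structure.
Some assumption on $\relb$ is needed as well, since there are undecidable
CSPs with a semilattice polymorphism~\cite{BMT}.

We recall two finite-domain algorithms, in the form given in~\cite{Zhuk}.
Each variable $x$ of an instance has a current domain $D_x$, which is
initially the whole universe. For a constraint $y$, let $D_y$ be the set of
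tuples in its relation that respect the current domains. Arc consistency (AC)
repeatedly replaces $D_x$ by the projection of $D_y$ to $x$, for constraints
$y$ that contain $x$.

The system $\mathrm{AIP}^k$ has an integer unknown $\lambda(Y)$ for each set
$Y$ of at most $k$ pairs $(y,c)$, where $y$ is a variable or a constraint and
$c \in D_y$. It requires $\lambda(\emptyset)=1$, and $\lambda(Y)=0$ whenever
$Y$ gives two values to the same $y$. For $|Y|<k$ it also requires
\begin{equation}\label{eq:aip}
\sum_{c \in D_y} \lambda(Y \cup \{(y,c)\}) = \lambda(Y),
\qquad
\sum_{c \in D_y,\ c_j = a} \lambda(Y \cup \{(y,c)\})
   = \lambda(Y \cup \{(z,a)\}).
\end{equation}
The first equation is imposed for all $y$. The second is imposed when $z$ is
the $j$th variable of a constraint $y$ and $a \in D_z$.

The algorithm $\mathrm{Singl}(\mathrm{AC})$ deletes $a$ from $D_x$ if AC,
started with $D_x=\{a\}$, produces an empty domain. The algorithm
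$\mathrm{Singl}(\mathrm{AC}+\mathrm{AIP}^k)$ also deletes $a$ if
$\mathrm{AIP}^k$ has no solution over the domains produced by that run of AC.
Both repeat their deletions for as long as possible, and reject if a domain
becomes empty.

\begin{theorem}[Kozik, Zhuk]\label{thm:finite}
Let $\relc$ be a finite structure.
\begin{enumerate}
\item[(a)] If its polymorphism clone has bounded width, then
$\mathrm{Singl}(\mathrm{AC})$ decides $\csp(\relc)$~\cite{Kozik}.
\item[(b)] If it has a WNU polymorphism, then
$\mathrm{Singl}(\mathrm{AC}+\mathrm{AIP}^k)$ decides $\csp(\relc)$ for every
$k \geq |C|/2$~\cite[Theorem~1.1]{Zhuk}.
\item[(c)] If it has a conservative WNU polymorphism, then
$\mathrm{Singl}(\mathrm{AC}+\mathrm{AIP}^1)$ decides
$\csp(\relc)$~\cite[Theorem~1.5]{Zhuk}.
\end{enumerate}
\end{theorem}

Zhuk states (c) with the equations taken modulo $2$. The version above
follows because an integer solution can be reduced modulo $2$.

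For $k \geq 1$, say that a clone $\cC$ on a finite set $C$ has \emph{level
$k$} if $\mathrm{Singl}(\mathrm{AC}+\mathrm{AIP}^k)$ decides the CSP of every
structure on $C$ whose relations are preserved by $\cC$. By (b), a clone with
a WNU operation has level $|C|$. Theorem~\ref{thm:main} is therefore a
special case of the next statement, in which the clone may vary.

\begin{theorem}\label{thm:local}
Let $\relb$ be a Ramsey reduct. Suppose that for every finite substructure
$\relf$ of $\relb$ there is a clone $\cC_\relf$ on a finite set, all of whose
minor conditions are satisfied by homomorphisms from powers of $\relf$ to
$\relb$.
\begin{enumerate}
\item[(i)] If every $\cC_\relf$ has bounded width, then the
$(\bool,\cX_\rela)$-peek condition decides $\csp(\relb)$.
\item[(ii)] If every $\cC_\relf$ has level $k$, and $\ell$ is the maximal
arity of $\relb$, then the $(\ints,\cX_{(k+1)\ell})$-peek condition decides
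$\csp(\relb)$.
\end{enumerate}
In both cases, the bounds of Theorem~\ref{thm:peek} apply to $\csp(\relb)$.
\end{theorem}

Let $S \subseteq \Hom(\cX)$ be a non-empty closed set, and let
$\cY \subseteq \cX$. We define a minor condition $\Phi(S,\cY)$. It has a
symbol $f_U$ with index set $S_U$ for each $U \in \cY$. For $V \subsetneq U$
in $\cY$ it has the identity
\[ f_V(x) \approx f_U(x \circ \rho_{UV}), \]
where $\rho_{UV} \colon S_U \to S_V$ is restriction. Since $S$ is finite, all
of these symbols have finite arity.

\begin{lemma}\label{lem:phi}
A clone $\cC$ on a finite set $C$ satisfies $\Phi(S,\cY)$ in each of the
following cases:
\begin{enumerate}
\item[(i)] $\cC$ has bounded width, $S$ is $\bool$-closed, and $\cY=\cX$;
\item[(ii)] $\cC$ has level $k$, $S$ is $\ints$-closed,
$\cX=\cX_{(k+1)\ell}$ and $\cY=\cX_\ell$, for some $\ell \geq 1$.
\end{enumerate}
\end{lemma}

\begin{pf}
We write the condition as a CSP instance over $C$. Its variables are the
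pairs $(U,\varphi)$ with $U \in \cY$ and $\varphi \in C^{S_U}$. For each $U$,
one constraint says that the values of the variables $(U,\varphi)$ form the
table of an operation in $\cC$. For $V \subsetneq U$ in $\cY$ and
$\varphi \in C^{S_V}$, one constraint says that $(V,\varphi)$ and
$(U,\varphi \circ \rho_{UV})$ have the same value. All these relations are
preserved by $\cC$, and a solution is an interpretation of $\Phi(S,\cY)$ in
$\cC$. It therefore suffices to show that the instance is accepted by
$\mathrm{Singl}(\mathrm{AC})$ in case (i), and by
$\mathrm{Singl}(\mathrm{AC}+\mathrm{AIP}^k)$ in case (ii).

For a variable or constraint $y$, let $U_y$ be the set called $U$ in its
description. Let $t \in S$ with $\dom(t) \supseteq U_y$. If $y=(U,\varphi)$
is a variable, put $v_y(t) = \varphi(t|_U)$. If $y$ is a constraint on the
variables $z_1,\ldots,z_n$, then each $U_{z_j}$ is contained in $U_y$, and we
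put $v_y(t) = (v_{z_1}(t),\ldots,v_{z_n}(t))$. This tuple satisfies the
constraint, because it is the table of a projection or a pair of equal
values.

We claim that the algorithm never deletes a value $v_x(s)$, with
$s \in S_{U_x}$, from the domain of a variable $x$. By~\eqref{eq:proj}, this
implies that it accepts. Suppose that no such value has been deleted so far,
and consider the test of $v_x(s)$. Let $w$ be a weighting with support in $S$
that peeks at $s$. For every variable or constraint $y$, put
\[ D'_y =
\begin{cases}
\{ v_y(t) \mid t \in S_{U_y},\ w(t)=1 \} & \text{in case (i),}\\
\{ v_y(t) \mid t \in S_{U_x \cup U_y},\ t \supseteq s \}
  & \text{in case (ii).}
\end{cases} \]
These sets lie in the current domains, and $D'_x = \{v_x(s)\}$. Moreover,
they are non-empty, and if $z$ is a variable of the constraint $y$, then the
projection of $D'_y$ to $z$ is $D'_z$. In case (i), these two properties
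follow from the definition of a weighting, and in case (ii)
from~\eqref{eq:proj}. Hence AC, started with $D_x=\{v_x(s)\}$, removes no
element of any $D'_y$. This settles case (i).

In case (ii) we also need a solution of $\mathrm{AIP}^k$. We obtain it by
conditioning $w$ on $s$; compare~\cite[Lemma~1.2]{Zhuk}. Let $Y$ be a set of
at most $k$ pairs. Choose $U \in \cX$ that contains $U_x$ and all sets $U_y$
with $(y,c) \in Y$. This is possible because their union has at most
$(k+1)\ell$ elements. Let
\[ \lambda(Y) = \sum_t w(t), \]
where the sum ranges over those $t \in S_U$ for which $t \supseteq s$ and
$v_y(t)=c$ for all $(y,c) \in Y$.

These conditions on $t$ depend only on its restriction to the smallest
admissible $U$. Since $w$ is a weighting, $\lambda(Y)$ does not depend on the
choice of $U$. In particular, $\lambda(\emptyset)=w(s)=1$. If $Y$ gives two
values to the same $y$, the sum is empty.

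To verify~\eqref{eq:aip} for $|Y|<k$, use in all terms a single set $U$ that
also contains $U_y$. Every $t \in S_U$ that extends $s$ has
$v_y(t) \in D'_y$, so this value has survived AC. Grouping the maps $t$
according to $v_y(t)$ gives both equations.
\end{pf}

\begin{pf} (Theorem~\ref{thm:local})
Suppose that $\rela$ has the peek condition, witnessed by $S$. Let $\relf$ be
a finite substructure that contains the ranges of all members of $S$. Let
$\cY=\cX_\rela$ in case (i), and $\cY=\cX_\ell$ in case (ii). By
Lemma~\ref{lem:phi}, the clone $\cC_\relf$ satisfies $\Phi(S,\cY)$. So this
condition is also satisfied by homomorphisms
$f_U \colon \relf^{S_U} \to \relb$.

For $U \in \cY$, define $h_U \colon U \to B$ by
\begin{equation}\label{eq:round}
h_U(a) = f_U\big( (s(a))_{s \in S_U} \big).
\end{equation}
This is a partial homomorphism, because every $s \in S_U$ is one. Let
$V \subsetneq U$ in $\cY$ and $a \in V$. Substituting
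$x = (t(a))_{t \in S_V}$ in the identity for $V$ and $U$ gives
$h_V(a) = h_U(a)$. Since $\cY$ contains all singletons and all scopes, the
map $a \mapsto h_{\{a\}}(a)$ is a homomorphism from $\rela$ to $\relb$.
\end{pf}

\section{Robustness}

Over infinite domains, identities often hold only up to automorphisms. We
show that, for reducts of finitely bounded homogeneous structures, this is
enough.

A structure $\relh$ with finite relational signature is \emph{homogeneous} if
every isomorphism between finite substructures extends to an automorphism. It
is \emph{finitely bounded} if there is an $n$ such that a finite structure
embeds into $\relh$ whenever its substructures with at most $n$ elements do.
Let $\relb$ be a first-order reduct of $\relh$. An identity
$g(x) \approx f(x \circ \rho)$ \emph{holds modulo $\relh$} if, for every
finite set of argument tuples, there is an automorphism $\alpha$ of $\relh$
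with $g(x) = \alpha(f(x \circ \rho))$ for all $x$ in that set.

\begin{theorem}\label{thm:pseudo}
Let $\relb$ be a Ramsey reduct that is also a first-order reduct of a
finitely bounded homogeneous structure $\relh$. Let $\cC$ be a clone on a
finite set that contains a WNU operation. Suppose that the polymorphisms of
$\relb$ satisfy, modulo $\relh$, every minor condition that $\cC$ satisfies.
Then $\csp(\relb)$ is in P. If $\cC$ has bounded width, it is definable in
FP.
\end{theorem}

\begin{pf}
Choose $\ell \geq 3$ larger than the number $n$ above and than all arities of
$\relb$ and $\relh$. If $\cC$ has bounded width, we test the
$(\bool,\cX_\ell)$-peek condition. In general, $\cC$ has some level $k$, and
we test the $(\ints,\cX_{(k+1)\ell})$-peek condition. By
Theorem~\ref{thm:peek}, it suffices to show that an instance $\rela$ with a
witness $S$ is satisfiable.

By Lemma~\ref{lem:phi} and the hypothesis, there are polymorphisms $f_U$ that
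satisfy $\Phi(S,\cX_\ell)$ modulo $\relh$. Define partial homomorphisms $h_U$
by~\eqref{eq:round}. For $V \subseteq U$ in $\cX_\ell$, the maps $h_V$ and
$h_U|_V$ now differ by an automorphism of $\relh$. We glue them together as
in~\cite{BM}.

For a relation $R$ of $\relh$ or for equality, declare a tuple $\tup a$ over
$A$ to satisfy $R$ if $h_U(\tup a)$ does. Here $U \in \cX_\ell$ is any set
that contains the entries of $\tup a$, and its choice does not matter. Since
$\ell \geq 3$, equality becomes an equivalence relation $\sim$ on $A$. Since
$\ell$ exceeds the arities of $\relh$, the other relations are preserved when
one entry of a tuple is replaced by an equivalent one. We thus obtain a
structure on $A/{\sim}$ in the signature of $\relh$.

Each of its substructures with at most $\ell$ elements embeds into $\relh$,
by means of $h_U$ for a set $U$ of representatives. So the whole structure
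embeds. Let $h \colon A \to B$ be the resulting map. For each
$U \in \cX_\ell$, the maps $h|_U$ and $h_U$ satisfy the same atomic formulas
of $\relh$. By homogeneity they differ by an automorphism of $\relh$, which
preserves the relations of $\relb$. Hence $h$ is a homomorphism from $\rela$
to $\relb$.
\end{pf}

For Ramsey reducts, this contains the tractability condition of Bodirsky and
Mottet~\cite{BM}. Let $r \geq 2$ bound the arities of $\relh$. The
polymorphisms that are canonical with respect to $\relh$ induce a clone $\cC$
on the finite set of orbits of $r$-tuples. By homogeneity, two of them that
induce the same operation agree modulo $\relh$. So every minor condition of
$\cC$ holds modulo $\relh$, and the theorem applies when $\cC$ has a WNU
operation.

\section{Tractability by Finitary Peeks}

\paragraph{Slice-semilattice operations.}
A ternary operation $t$ on $B$ is a \emph{slice-semilattice}
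operation~\cite{CD,BC} if $(x,y) \mapsto t(x,y,b)$ is associative,
commutative and idempotent for each $b \in B$. The median of a linear order
and the dual discriminator are examples. Once all sets of values are finite,
the argument that Bodirsky and Chen give for finite languages goes through.

\begin{theorem}\label{thm:slice}
Let $\relb$ be a Ramsey reduct with a slice-semilattice polymorphism. Then
$\csp(\relb)$ is definable in FP, and is solved by a polynomial-time
algorithm with linear space.
\end{theorem}

\begin{pf}
Suppose that $\rela$ has the $(\bool,\cX_\rela)$-peek condition, and let
$A = \{a_1,\ldots,a_n\}$. For each $i$, choose a weighting $w_i$ that peeks
at a map with domain $\{a_i\}$. Let $E_i(a)$ be the set of values $s(a)$ with
$\dom(s)=\{a\}$ and $w_i(s)=1$. These sets are finite and non-empty, and
$E_i(a_i)$ is a singleton.

Let $t$ be the polymorphism. For a finite non-empty $E \subseteq B$, let
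$E * b$ be the product of the elements of $E$ in the semilattice
$t(\cdot,\cdot,b)$. Put
\[ h(a) = E_n(a) * ( \cdots * (E_2(a) * (E_1(a) * b)) \cdots ). \]
This does not depend on $b$, because one of the sets is a singleton.

Let $(c_1,\ldots,c_r) \in R^\rela$. The weighting $w_i$ provides a non-empty
finite set $T_i \subseteq R^\relb$ whose $j$th projection is $E_i(c_j)$. For
any $\tup b \in R^\relb$, the tuple $(E_i(c_j) * b_j)_{j \leq r}$ is obtained
from the members of $T_i$ by repeated application of
$t(\cdot,\cdot,\tup b)$. It therefore lies in $R^\relb$. Start with any tuple
of $R^\relb$ and apply this for $i=1,\ldots,n$. The result is
$(h(c_1),\ldots,h(c_r))$, so $h$ is a homomorphism.
Theorem~\ref{thm:peek} gives the bounds.
\end{pf}

Taking $t(x,y,z) = x \wedge y$ gives, for Ramsey reducts, the tractability
from a semilattice polymorphism that was conjectured in~\cite{BMT}.

\paragraph{Finitely generated varieties.}
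Suppose that some polymorphisms of a Ramsey reduct form an algebra in the
variety generated by a finite algebra with a WNU term. Then all identities of
the finite algebra hold in $\relb$, and Theorem~\ref{thm:main} applies. In
the following example, order constraints control systems of coset
constraints.

\begin{example}
Let $\Gamma$ be a finite group and let $B = \rats \times \Gamma$. Write
$x = (x',x'')$, and call $x'$ the height of $x$. Let $\relb$ have the
relation $x'>y' \vee x'>z'$, and finitely many relations
\[ x_1' = \cdots = x_n' \leq z' \ \wedge\
   \big( x_1' = z' \ \vee\ (x_1'',\ldots,x_n'') \in N \big), \]
where $N$ is a coset of a subgroup of $\Gamma^n$. The automorphisms of
$(\rats,<)$, acting on heights, form a Ramsey group. Let $t(x,y,z)$ be
$(x',x''(y'')^{-1}z'')$ if the three heights agree, and the first argument of
least height otherwise. This is a polymorphism.

For $q \in \rats$, collapse all elements below height $q$ to one point, and
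all elements above it to another. This gives a finite quotient of $(B,t)$.
These quotients are isomorphic to each other and separate the points of $B$.
Each is idempotent and has a congruence with Maltsev classes and a
semilattice quotient. Hence none of its subalgebras maps onto a two-element
algebra of projections, and so it has a WNU term~\cite{MM,Book}. Thus
$\csp(\relb)$ is in P.
\end{example}

\paragraph{Unions of problems of bounded width.}
For bounded width, no single finite algebra is needed.

\begin{theorem}
Let $\relb$ be a Ramsey reduct. Suppose that for every finite substructure
$\relf$ there are homomorphisms $\relf \to \relc \to \relb$, where $\relc$ is
finite and its polymorphism clone has bounded width. Then $\csp(\relb)$ is
definable in FP, and is solved by a polynomial-time algorithm with linear
space.
\end{theorem}

\begin{pf}
Compose the polymorphisms of $\relc$ with the two homomorphisms. This yields
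homomorphisms from powers of $\relf$ to $\relb$, and it preserves minor
conditions. Now apply Theorem~\ref{thm:local}(i).
\end{pf}

In particular, this covers Ramsey reducts with polymorphisms $w_3,w_4$ as in
the definition of bounded width, provided that every finite set generates a
finite subalgebra of $(B,w_3,w_4)$.

\paragraph{List problems.}
Let $G$ be a Ramsey group of automorphisms of $\relb$. A \emph{list} is a
subset of $B$ that is invariant under $G_b$ for some finite tuple $b$. All
finite sets are lists, and over $(\rats,<)$ so are all intervals with
rational endpoints. The next theorem extends Bulatov's dichotomy for
conservative finite languages~\cite{BulatovCons}.

\begin{theorem}\label{thm:lists}
Let $\relb$ be a Ramsey reduct. If every finite substructure of $\relb$ has a
conservative WNU polymorphism, then every expansion of $\relb$ by finitely
many lists has its CSP in P. Otherwise, some expansion by finitely many
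finite lists has an NP-hard CSP.
\end{theorem}

\begin{pf}
An expansion $\relb'$ by finitely many lists is a Ramsey reduct, since its
relations are invariant under the stabilizer of a finite tuple. Conservative
operations preserve all unary relations. In the first case, every finite
substructure $\relf$ of $\relb'$ therefore has a conservative WNU
polymorphism. By Theorem~\ref{thm:finite}(c), the polymorphism clone of
$\relf$ has level $1$. Take it as $\cC_\relf$ in
Theorem~\ref{thm:local}(ii).

In the second case, let $\relf$ be a finite substructure without a
conservative WNU polymorphism. Its expansion by all unary relations has no
WNU polymorphism, so its CSP is NP-hard~\cite{BJK,MM}. This problem reduces
to the CSP of the expansion of $\relb$ by all subsets of $F$: impose the list
$F$ on every variable.
\end{pf}

We do not know whether an arbitrary locally finite WNU polymorphism makes a
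Ramsey reduct tractable. Theorem~\ref{thm:local} needs one level for all
finite subalgebras, whereas the level in Theorem~\ref{thm:finite}(b) grows
with their size.

\small
\begin{thebibliography}{99}

\bibitem{BOP} L.~Barto, J.~Opr\v{s}al, and M.~Pinsker. The wonderland of
reflections. \emph{Israel J. Math.}, 223, 2018.

\bibitem{Book} M.~Bodirsky. \emph{Complexity of Infinite-Domain Constraint
Satisfaction}. Cambridge University Press, 2021.

\bibitem{BC} M.~Bodirsky and H.~Chen. Peek arc consistency. arXiv:0809.0788,
2008.

\bibitem{BD} M.~Bodirsky and V.~Dalmau. Datalog and constraint satisfaction
with infinite templates. \emph{J. Comput. Syst. Sci.}, 79, 2013.

\bibitem{BG} M.~Bodirsky and P.~A. Grzywaczyk. Finite-on-top-of-temporal CSPs
in fixed-point logic. arXiv:2610.18287, 2026.

\bibitem{BHK} M.~Bodirsky, J.~Hubi\v{c}ka, and M.~Kone\v{c}n\'y. A
counterexample to the Ramsey expansion conjecture. arXiv:2612.28215, 2026.

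\bibitem{BK} M.~Bodirsky and J.~K\'ara. A fast algorithm and Datalog
inexpressibility for temporal reasoning. \emph{ACM Trans. Comput. Log.}, 11,
2010.

\bibitem{BMT} M.~Bodirsky, H.~D. Macpherson, and J.~Thapper. Constraint
satisfaction tractability from semi-lattice operations on infinite sets.
\emph{ACM Trans. Comput. Log.}, 14, 2013.

\bibitem{BM} M.~Bodirsky and A.~Mottet. A dichotomy for first-order reducts
of unary structures. \emph{Log. Methods Comput. Sci.}, 14, 2018.

\bibitem{BPT} M.~Bodirsky, M.~Pinsker, and T.~Tsankov. Decidability of
definability. \emph{J. Symb. Log.}, 78, 2013.

\bibitem{BulatovCons} A.~Bulatov. Complexity of conservative constraint
satisfaction problems. \emph{ACM Trans. Comput. Log.}, 12, 2011.

\bibitem{Bulatov} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In
\emph{FOCS}, 2017.

\bibitem{BJK} A.~Bulatov, P.~Jeavons, and A.~Krokhin. Classifying the
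complexity of constraints using finite algebras. \emph{SIAM J. Comput.}, 34,
2005.

\bibitem{CD} H.~Chen and V.~Dalmau. (Smart) look-ahead arc consistency and
the pursuit of CSP tractability. In \emph{CP}, 2004.

\bibitem{CDK} T.~Colcombet, A.~Doumane, and D.~Kuperberg. Tree algebras and
bisimulation-invariant MSO on finite graphs. In \emph{ICALP}, 2025.

\bibitem{EJ} E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and
determinacy. In \emph{FOCS}, 1991.

\bibitem{Evans} D.~M. Evans. Permutation modules for Ramsey structures.
Preprint.

\bibitem{GHL} A.~Ghosh, P.~Hofman, and S.~Lasota. Solvability of orbit-finite
systems of linear equations. In \emph{LICS}, 2022.

\bibitem{KB} R.~Kannan and A.~Bachem. Polynomial algorithms for computing the
Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.},
8, 1979.

\bibitem{KPT} A.~Kechris, V.~Pestov, and S.~Todorcevic. Fra\"{\i}ss\'e
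limits, Ramsey theory, and topological dynamics of automorphism groups.
\emph{Geom. Funct. Anal.}, 15, 2005.

\bibitem{KKOT} B.~Klin, E.~Kopczy\'nski, J.~Ochremiak, and S.~Toru\'nczyk.
Locally finite constraint satisfaction problems. In \emph{LICS}, 2015.

\bibitem{Kozik} M.~Kozik. Weaker consistency notions for all the CSPs of
bounded width. arXiv:1605.00565, 2016.

\bibitem{MM} M.~Mar\'oti and R.~McKenzie. Existence theorems for weakly
symmetric operations. \emph{Algebra Universalis}, 59, 2008.

\bibitem{Mottet} A.~Mottet. Algebraic and algorithmic synergies between
promise and infinite-domain CSPs. In \emph{LICS}, 2025.

\bibitem{NPW} T.~Nagy, M.~Pinsker, and M.~Wrona. New sufficient algebraic
conditions for local consistency over homogeneous structures of finite
duality. arXiv:2502.02090, 2025.

\bibitem{OC} A.~\'O~Conghaile. Cohomology in constraint satisfaction and
structure isomorphism. In \emph{MFCS}, 2022.

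\bibitem{Thomas} W.~Thomas. Languages, automata, and logic. In \emph{Handbook
of Formal Languages}, volume~3. Springer, 1997.

\bibitem{ZhukJACM} D.~Zhuk. A proof of the CSP dichotomy conjecture.
\emph{J. ACM}, 67, 2020.

\bibitem{Zhuk} D.~Zhuk. Universal algorithms for the constraint satisfaction
problem. arXiv:2612.39321, 2026.

\end{thebibliography}

\end{document}
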